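\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ds}{\mathrm{ds}}
\newcommand{\emv}{\mathrm{em}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\On}{\mathrm{On}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gravity}{\texttt{gravity}}

\title{\textbf{Online Surge Pricing against Slowly Moving Fleets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

In the online ride sharing model of Fiat, Mansour and Shultz, a platform moves a unit mass of taxicabs among $k$ locations, and social welfare is the demand served minus the distance driven. On general metrics the best competitive ratio is $\Theta(1/k)$, and they asked for relaxations that allow more. We compare the platform with every supply sequence that moves slowly. Demand remains adversarial and may change completely at every step.

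Let demand sum to one at each step, and let every location have a known cap on its demand, with the caps summing to $C$. We show that, over a known horizon $T$, a deterministic online algorithm obtains welfare at least the demand served by any supply sequence, minus $\epsilon T$, minus $\beta$ times the sum of that sequence's driving distance and the diameter. For fixed $C$ and $\epsilon$, the overhead $\beta$ is a \emph{constant} on two-dimensional grids with equal caps. It is $O(\log\log k)$ on planar networks and on metrics of bounded doubling dimension, and $O(\log k)$ on every metric. The corresponding bound for metrical task systems is $O(\log^2k)$. On grids we obtain constant overhead with an explicit algorithm. The other bounds are existence results. Surge prices induce the required supplies whenever demand is positive at every location.

Both the caps and the geometry matter. Without caps on planar networks, or with constant $C$ on general metrics, hindsight may serve $99\%$ of the demand at vanishing cost while every online algorithm has welfare at most $1\%$ of the demand.

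\section{Introduction}

A ride sharing platform must decide where its taxicabs should be before it knows how long the current demand will last. Fiat, Mansour and Shultz \cite{FMS} showed that surge prices give the platform control over the locations of selfish taxicabs. They then asked how much social welfare this control can secure when demand is revealed online.

Their answer is mostly negative. With $k$ locations at pairwise distance $1$ the competitive ratio is $\Theta(1/\sqrt k)$, and at any fixed distance between $1$ and $2$ it falls to $\Theta(1/k)$. They obtain a ratio close to one when the demand itself hardly changes, so that supply can copy it. They conclude by calling for relaxations under which adaptive algorithms do well.

Demand in a city changes quickly, and a well run fleet does not chase every fluctuation. We therefore put the condition on the \emph{benchmark}. Suppose that, in hindsight, some fleet served the demand well while driving little. Can an online platform do nearly as well, however large the city? We show that the answer is governed by how concentrated demand can be and by the geometry of the road network.

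\subsection{Peak Factor, Drift, and Tracking}

Total demand and total supply are one at every step. Demand at location $v$ never exceeds a cap $b_v$, and we call $C=\sum_vb_v$ the \emph{peak factor}. For instance, $C\le10$ if no location ever sees more than ten times its usual share of demand. The restriction in \cite{FMS} that no location has demand above $1/\rho$ is the case of equal caps, with $C=k/\rho$. Unrestricted demand is the case $C=k$.

The \emph{drift} of a supply sequence is the distance it drives per step, counting one extra diameter over the whole horizon. An online algorithm is \emph{$(\epsilon,\beta)$-tracking} if, against every supply sequence of drift $\delta$, its welfare per step is within $\epsilon+\beta\delta$ of the demand which that sequence serves per step. The online algorithm pays in full for its own driving and has no extra taxicabs.

\subsection{Maximizing Social Welfare against a Slowly Moving Fleet}

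Our main result, Theorem \ref{thm:main}, is that for every known horizon there is a deterministic $(\epsilon,\beta)$-tracking algorithm with
\[
\beta=O\left(\frac1\epsilon\,\log\frac C\epsilon\left(\log\frac C\epsilon+\Gamma\right)\right),
\]
where $\Gamma$ depends on the network as follows.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Network & $\Gamma$\\ \hline
Two-dimensional grid, equal caps & $1$\\
Planar network, any lengths and caps & $\log\log k$\\
Doubling dimension $m$, any caps & $m+\log\log k$\\
Any metric, any caps & $\log k$\\ \hline
\end{tabular}
\end{center}
Consider a grid with equal caps and bounded $C$, and demand sequences whose optimal supply has drift at most $\delta$. The competitive ratio on these sequences is $1-O(\sqrt\delta\log(1/\delta))$, whatever the number of locations and the distance between neighbors (Corollary \ref{cor:ratio}).

Theorem \ref{thm:main} uses the minimax theorem and gives no efficient algorithm. For grids with equal caps we also give an explicit algorithm, \gravity, with $\beta=34C\epsilon^{-3/2}$ (Theorem \ref{thm:gravity}). It solves one convex quadratic program per step and needs to know neither $C$ nor the horizon.

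Section \ref{sec:lower} shows that each of the three parameters is needed.
\begin{itemize}
\item Already for two locations, $\beta=\Omega(1/\epsilon)$.
\item With unrestricted demand, there are planar networks on which $\beta=\Omega(\sqrt{\log k})$, for every fixed $\epsilon<1$.
\item For every fixed $\epsilon<1$ there is a constant $C$ such that, with equal caps, some metrics require $\beta=\Omega((\log k)^{1/4})$.
\end{itemize}
So at a sufficiently large constant peak factor, planar networks have exponentially smaller overhead than the worst metrics.

\subsection{Related Work}

The model is that of \cite{FMS}. They show that copying the demand is $(1-\delta\ell_{\max})$-competitive, where $\delta$ is the average total variation distance between successive demands and $\ell_{\max}$ is the diameter. That bound gives no ratio close to one when demand fluctuates, even if the best supply never moves. Other work on spatial pricing, such as \cite{MFP,CFT}, treats richer driver incentives under known or stochastic demand.

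The closest guarantees are for metrical task systems \cite{BLS}. Building on \cite{BCLL}, Coester and Lee \cite{CL} bound service and movement costs separately. With the tree embeddings of \cite{FRT}, their bounds give $\beta=O(\epsilon^{-1}\log^2k)$ for linear rewards in $[0,1]$. Ebrahimnejad and Lee \cite{EL} obtain the $O(\log^2k)$ competitive ratio without tree embeddings. Our reward is concave, which makes the problem a maximization form of the metric allocation problem of Bansal and Coester \cite{BC}. They prove an $O(\log k)$ ratio on weighted stars. The randomized competitive ratio of task systems is $\Omega(\log k)$ on every metric and $\Omega(\log^2k)$ on some \cite{BCR}. Our bounds avoid these barriers because of the caps and the term $\epsilon T$. The recent bound for randomized server problems on arbitrary metrics \cite{OAI} grows with the number of servers, whereas here taxicabs form a continuum.

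Comparison with slowly moving sequences is dynamic regret in the sense of Zinkevich \cite{Zin}. Here rewards are Lipschitz in total variation while movement is measured in earthmover distance, and converting between the two loses a factor that grows with the network. The appearance of $\log C$ in place of $\log k$ parallels quantile bounds for experts \cite{CFH}.

We borrow several tools. Minimax and compactness reduce worst-case inputs to known distributions, as in Kesselheim, Molinaro, Patton and Singla \cite{KMPS}. They follow the posterior of the optimum, while we analyze the dual prices. Making a function Lipschitz by discarding points where a maximal average is large is the truncation method of analysis \cite{AF}. The induction in Lemma \ref{lem:scalar} is of John--Nirenberg type \cite{Gar}. Lemma \ref{lem:hubs} builds hub labels \cite{CHKZ} from least-element lists \cite{Coh} and shortest path separators \cite{LT,Tho}.

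\section{Model and Notation}

\subsection{The Online Setting}

The locations form a metric space $(V,\ell)$ with $k\ge2$ points and diameter $D$. Supplies and demands are probability vectors on $V$. The earthmover distance $\emv(s,s')$ is the cost of a min cost flow from $s$ to $s'$. By duality it is the maximum of $\ip{\pi}{s'-s}$ over $1$-Lipschitz functions $\pi$.

At time $t=1,\dots,T$ the algorithm sees a demand $d^t$ and then chooses a supply $s^t$. As in \cite{FMS},
\[
\ds(s,d)=\sum_{t=1}^T\sum_v\min(s^t_v,d^t_v),\qquad
\emv(s)=\sum_{t=2}^T\emv(s^{t-1},s^t),
\]
and the social welfare is $\sw(s,d)=\ds(s,d)-\emv(s)$.

We fix positive caps $b$ and consider only demands $d^t\le b$. Let $C=\sum_vb_v\ge1$ and $\mu=b/C$. The constant supply $\mu$ has welfare at least $T/C$.

\begin{definition}
The \emph{drift} of a supply sequence $y$ is $(\emv(y)+D)/T$. An online algorithm is \emph{$(\epsilon,\beta)$-tracking} if, for every demand sequence $d$ within the caps and every supply sequence $y$, its output $s$ satisfies
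\[
\sw(s,d)\ge\ds(y,d)-\epsilon T-\beta\,(\emv(y)+D).
\]
\end{definition}

A \emph{planar network} is the shortest path metric of a connected planar graph on $V$ with positive edge lengths. A \emph{grid} is the case of a $k_1\times k_2$ grid graph whose edges all have the same, arbitrary, length. A metric has \emph{doubling dimension} at most $m$ if every ball can be covered by $2^m$ balls of half the radius. We read $\log\log k$ as at least $1$. For $w\in\mathbb R^V$ and $u\neq v$, the \emph{slope} of $w$ is $\partial_{uv}w=(w_v-w_u)/\ell_{uv}$.

\subsection{Surge Prices and Fares}

We describe algorithms by the supplies they choose. When $d^t_v>0$ for all $v$, any supply can be induced by surge prices \cite{FMS}. To see this, take a positive $1$-Lipschitz $\pi$ with $\ip{\pi}{s^t-s^{t-1}}=\emv(s^{t-1},s^t)$, and post $r_v=\pi_v\max(1,s^t_v/d^t_v)$. A taxicab at $v$ then has expected income $\pi_v$. A taxicab starting at $u$ has utility $\pi_v-\ell_{uv}\le\pi_u$ for going to $v$, with equality along every min cost flow. So $s^t$ is induced by a passenger-taxicab equilibrium, which need not be unique. If some location has no demand, the same argument requires paying taxicabs that wait there. Our impossibility results allow the platform to choose supplies freely.

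Our analysis uses other prices, $g^t\in[0,1]^V$, which we call \emph{fares}. They split the unit value of a ride between taxicab and passenger. For all fares and all supply sequences $y$,
\begin{equation}\label{eq:dual}
\ds(y,d)\le\sum_t\ip{g^t}{y^t}+\sum_t\ip{\one-g^t}{d^t}.
\end{equation}

The next lemma is a variant of the laziness argument in \cite{FMS}.

\begin{lemma}\label{lem:cap}
For every supply sequence $y$ there is a supply sequence $\bar y$ with $\bar y^t\le b$ for all $t$, $\ds(\bar y,d)\ge\ds(y,d)$, and $\emv(\bar y)\le\emv(y)+D$.
\end{lemma}

\begin{proof}
Let $\bar y^0=\mu$. Given $\bar y^{t-1}\le b$, take a min cost flow from $\bar y^{t-1}$ to $y^t$ in which no location both sends mass to others and receives mass from others. One exists by the triangle inequality. At each $v$ with $y^t_v>b_v$, scale down the incoming flow so that $v$ ends with exactly $b_v$, and leave the cancelled mass at its origin. The resulting supply $\bar y^t$ satisfies $\min(y^t,b)\le\bar y^t\le b$, so it serves at least as much demand as $y^t$. The cancelled flow leads from $\bar y^t$ to $y^t$. Hence, for $t\ge2$,
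\[
\emv(\bar y^{t-1},\bar y^t)+\emv(\bar y^t,y^t)\le\emv(\bar y^{t-1},y^t)
\le\emv(\bar y^{t-1},y^{t-1})+\emv(y^{t-1},y^t).
\]
Sum over $t$ and use $\emv(\bar y^1,y^1)\le D$.
\end{proof}

\section{An Explicit Online Algorithm for Grids}\label{sec:grid}

Proof overview: If the fares accumulated so far are always $K$-Lipschitz, a taxicab gains at most $K$ per unit of distance by moving, even if it knows the future. A fleet that respects the caps cannot crowd into a small set, so the Lipschitz condition is needed only at most locations (Lemma \ref{lem:path}, which holds for every metric). On a grid, this follows from a bound on the mean squared slope (Lemma \ref{lem:grid}). The square root of the Laplacian lets us maintain such a bound while driving little (Lemma \ref{lem:gravity}).

\subsection{What a Slow Fleet Can Earn}

We twice use the fact that a finite family of intervals has a subfamily with the same union that covers no point more than twice. Any minimal subfamily with that union will do.

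\begin{lemma}\label{lem:path}
Let $g^t\in[0,1]^V$, $e^t\in\mathbb R^V$ and $w^t=\sum_{\tau\le t}(g^\tau-e^\tau)$. Suppose that $w^t$ is $K$-Lipschitz on a set $U^t\subseteq V$. For $0<\eta\le1$ put
\[
z^t_v=\one[v\notin U^t]+\left(|e^t_v|/\eta-1\right)_+ .
\]
Then every supply sequence $y$ with $y^t\le b$ for all $t$ satisfies
\[
\sum_t\ip{g^t}{y^t-\mu}\le K(\emv(y)+D)+3\eta T+9\sum_{t,v}b_vz^t_v .
\]
\end{lemma}

\begin{proof}
Call $(v,t)$ \emph{good} if $\sum_{\tau\in I}z^\tau_v<|I|/4$ for every interval $I\subseteq\{1,\dots,T\}$ containing $t$, and \emph{bad} otherwise. A good pair has $v\in U^t$. By the covering fact, each $v$ is bad at no more than $8\sum_tz^t_v$ times.

Fix a route $x_1,\dots,x_T$ and a location $o$. Mark time $t$ if $(x_t,t)$ is good and $o\in U^t$. Let $t<t'$ be consecutive marked times, and put $u=x_t$, $v=x_{t'}$ and $n=t'-t$. The interval $[t,t']$ has at most $2n$ elements, so each of $z_u$ and $z_v$ sums to less than $n/2$ on it. Therefore some $\tau\in[t,t'-1]$ has $u,v\in U^\tau$. Write
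\[
w^{t'}_v-w^t_u=(w^\tau_u-w^t_u)+(w^\tau_v-w^\tau_u)+(w^{t'}_v-w^\tau_v).
\]
The middle term is at least $-K\ell_{uv}$. For the others use $g\ge0$ and $|e|\le\eta(1+z)$. This gives
\[
w^{t'}_v-w^t_u\ge g^{t'}_v-K\ell_{uv}-2\eta n .
\]
Similarly, at the first marked time $t$ we have $w^t_{x_t}\ge g^t_{x_t}-2\eta t$. At the last marked time $t$ both $x_t$ and $o$ lie in $U^t$, so
\[
w^t_{x_t}\le w^t_o+KD\le\sum_{\tau=1}^T(g^\tau_o+|e^\tau_o|)+KD .
\]
Add these inequalities and bound the fare at each unmarked time by $1$. Since $|e^t_o|+\one[o\notin U^t]\le\eta+z^t_o$, we obtain
\[
\sum_t(g^t_{x_t}-g^t_o)\le K\Big(\sum_{t\ge2}\ell_{x_{t-1}x_t}+D\Big)+3\eta T+\sum_tz^t_o+|\{t:(x_t,t)\text{ is bad}\}| .
\]
This also holds if no time is marked.

Now draw $o$ from $\mu\le b$. Draw the route from the Markov chain given by min cost flows between successive supplies of $y$. Then $x_t$ has law $y^t\le b$ and the expected length of the route is $\emv(y)$. Taking expectations proves the lemma.
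\end{proof}

\begin{lemma}\label{lem:grid}
Let $V$ be a grid with edge set $E$, let $w\in\mathbb R^V$ and $K>0$, and let $\Phi\ge0$ be convex and strictly increasing on $[0,\infty)$. Then $w$ is $K$-Lipschitz on a set $U$ with
\[
|V\setminus U|\le\frac4{\Phi(K)}\sum_{uv\in E}\Phi(|\partial_{uv}w|).
\]
\end{lemma}

\begin{proof}
Call a horizontal or vertical segment \emph{steep} if the mean absolute slope of its edges exceeds $K$. Let $U$ consist of the locations on no steep segment. Any $u,v\in U$ are joined by a shortest path made of a horizontal segment containing $u$ and a vertical segment containing $v$, either of which may have no edges. Neither is steep, so $|w_u-w_v|\le K\ell_{uv}$.

A steep segment with $n$ edges has at most $2n$ locations. By Jensen's inequality, the sum of $\Phi(|\partial w|)$ over its edges is at least $n\Phi(K)$. Apply the covering fact in every row and every column.
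\end{proof}

\subsection{The Algorithm}

Let $\mathcal L$ be the Laplacian of the grid, scaled so that $\ip{w}{\mathcal Lw}=\sum_{uv\in E}(\partial_{uv}w)^2$. Let $\Lambda$ be its positive semidefinite square root. Then $\Lambda\one=0$ and
\begin{equation}\label{eq:riesz}
\|\Lambda w\|_2^2=\sum_{uv\in E}(\partial_{uv}w)^2 .
\end{equation}
The matrices $\exp(-x\mathcal L)$, $x\ge0$, have nonnegative entries, and
\[
\Lambda=\frac1{2\sqrt\pi}\int_0^\infty\big(I-\exp(-x\mathcal L)\big)x^{-3/2}\,dx .
\]
So the off-diagonal entries of $\Lambda$ are nonpositive, and $(\Lambda g)_v=\sum_{u\ne v}|\Lambda_{uv}|(g_v-g_u)$.

\begin{description}
\item[\gravity$(\epsilon)$] --- Let $\alpha=\epsilon/(2k)$ and let $s^0$ be uniform. At time $t$ compute
\[
g^t\in\arg\min_{g\in[0,1]^V}\Big\{\frac\alpha2\ip{g}{\Lambda g}+\ip{g}{s^{t-1}-d^t}\Big\},
\]
and set $s^t=s^{t-1}+\alpha\Lambda g^t$.
\end{description}
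Thus every two locations exchange supply in proportion to their difference in fares. The net change is carried out by a min cost flow.

\begin{lemma}\label{lem:gravity}
Suppose that $b_v=C/k$ for all $v$. The output of \gravity$(\epsilon)$ is a supply sequence with $s^t\le b$, and it attains equality in \eqref{eq:dual} for the fares $g^t$. Moreover,
\[
\emv(s)\le\epsilon T/2\qquad\text{and}\qquad\sum_t\ip{g^t}{s^t-\mu}\ge0 .
\]
\end{lemma}

\begin{proof}
The gradient of the objective at $g^t$ is $s^t-d^t$. Hence $g^t_v>0$ implies $s^t_v\le d^t_v$, and $g^t_v<1$ implies $s^t_v\ge d^t_v$. This gives equality in \eqref{eq:dual}. If $g^t_v=1$ then $(\Lambda g^t)_v\ge0$, so $s^{t-1}_v\le s^t_v\le d^t_v$. If $g^t_v=0$ then $d^t_v\le s^t_v\le s^{t-1}_v$. Otherwise $s^t_v=d^t_v$. By induction $0\le s^t\le b$. Total supply is conserved because $\Lambda$ is symmetric and $\Lambda\one=0$.

If $\pi$ is $1$-Lipschitz, then \eqref{eq:riesz} and $|E|\le2k$ give
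\[
\ip{\pi}{s^t-s^{t-1}}=\alpha\ip{\Lambda\pi}{g^t-\tfrac12\one}\le\alpha\sqrt{2k}\cdot\tfrac12\sqrt k\le\epsilon/2 .
\]
Finally, let $w^t=\sum_{\tau\le t}g^\tau$. Then $s^t-\mu=\alpha\Lambda w^t$, and since $\Lambda$ is positive semidefinite,
\[
\sum_t\ip{g^t}{s^t-\mu}=\alpha\sum_t\ip{w^t-w^{t-1}}{\Lambda w^t}\ge\frac\alpha2\ip{w^T}{\Lambda w^T}\ge0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:gravity}
On every grid with equal caps, for every $\epsilon>0$ and every horizon, \gravity$(\epsilon)$ is $(\epsilon,\,34C\epsilon^{-3/2})$-tracking.
\end{theorem}

\begin{proof}
Let $w^t=\sum_{\tau\le t}g^\tau$. As $\|s^t-\mu\|_2^2\le\|s^t\|_2^2\le C/k$, identity \eqref{eq:riesz} gives $\sum_{uv\in E}(\partial_{uv}w^t)^2\le4Ck/\epsilon^2$. Apply Lemma \ref{lem:grid} with $\Phi(x)=x^2$ and $K=17C\epsilon^{-3/2}$. The resulting sets $U^t$ satisfy
\[
9\sum_{v\notin U^t}b_v\le\frac{144\,C^2}{\epsilon^2K^2}\le\frac\epsilon2 .
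\]
Given $y$, take $\bar y$ from Lemma \ref{lem:cap}. Use \eqref{eq:dual} and Lemma \ref{lem:gravity}, and then Lemma \ref{lem:path} with $e=0$ and $\eta\to0$:
\[
\ds(y,d)-\ds(s,d)\le\sum_t\ip{g^t}{\bar y^t-s^t}\le\sum_t\ip{g^t}{\bar y^t-\mu}\le K(\emv(y)+2D)+\frac{\epsilon T}2 .
\]
The theorem follows from $\emv(s)\le\epsilon T/2$.
\end{proof}

\section{Online Algorithms for Arbitrary Metric Spaces}\label{sec:general}

Proof overview: By the minimax theorem we may assume that demand has a known distribution. Duality then provides fares under which the expected \emph{future} income of a parked taxicab is $1$-Lipschitz in its location (Lemma \ref{lem:fares}). Lemma \ref{lem:path} needs a statement about \emph{past} income. Lemma \ref{lem:decomp} makes this conversion: after a small correction to the fares, each slope of the accumulated income has an exponential tail, uniformly in the horizon. The geometry enters only afterwards, when we control all slopes on a large set at once (Lemma \ref{lem:geometry}).

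\subsection{Fares for a Known Demand Distribution}

Fix a finitely supported distribution on demand sequences within the caps. Let $\E_t$ denote expectation given $d^1,\dots,d^t$, with $\E_0=\E$ and $\E_t=\E_T$ for $t>T$. A process is \emph{adapted} if its value at time $t$ is determined by $d^1,\dots,d^t$. Let $\On$ be the largest expected welfare of an adapted supply sequence.

\begin{lemma}\label{lem:fares}
There are adapted fares $g^t$ such that $\psi^t=\E_t\sum_{\tau\ge t}g^\tau$ is $1$-Lipschitz for all $t$, and every supply sequence $y$, adapted or not, satisfies
\[
\E\,\ds(y,d)-\On\le\E\sum_t\ip{g^t}{y^t-\mu}.
\]
\end{lemma}

\begin{proof}
For adapted supply, equality in \eqref{eq:dual} is attained by adapted fares. Adapted supplies and adapted fares form compact convex sets, and $\emv$ is convex. By the minimax theorem there are adapted fares $\hat g$ with
\[
\On=\E\sum_t\ip{\one-\hat g^t}{d^t}+\max_{s\text{ adapted}}\E\Big[\sum_t\ip{\hat g^t}{s^t}-\emv(s)\Big].
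\]
Define $\psi^{T+1}=0$ and
\[
\psi^t_u=\max_v\{\hat g^t_v+\E_t\psi^{t+1}_v-\ell_{uv}\},\qquad g^t=\psi^t-\E_t\psi^{t+1}.
\]
Each $\psi^t$ is $1$-Lipschitz and equals $\E_t\sum_{\tau\ge t}g^\tau$. Taking $v=u$ shows $g^t\ge\hat g^t$. Since $\E_t\psi^{t+1}$ is $1$-Lipschitz, $g^t\le\one$.

Start all supply at any $u$ and move it along the maximizers in the recursion. This shows that the maximum over $s$ is at least $\E\psi^1_u=\E\sum_tg^t_u$. Averaging over $u\sim\mu$ gives
\[
\On\ge\E\sum_t\ip{\one-g^t}{d^t}+\E\sum_t\ip{g^t}{\mu}.
\]
Subtract this from the expectation of \eqref{eq:dual}.
\end{proof}

\subsection{From Future Income to Past Income}

Let $\Delta_i=\E_i-\E_{i-1}$, so that $\Delta_ig^{i+h}$ is what is learned at time $i$ about the fare $h$ steps later. These surprises accumulate and can make past income very steep. We remove each of them gradually, over about $N(h+1)$ steps, where $N\ge1$ is a parameter. For integers $n,h\ge0$ put
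\[
a_n=1+\frac nN,\qquad\omega_n(h)=\frac{h+1}{a_n^2}\,\one[h<a_n].
\]

\begin{lemma}\label{lem:scalar}
Let $X_1,X_2,\dots$ be random variables in $[-1,1]$, and let $c_n(h)$ be real numbers with $|c_n(h)|\le\omega_n(h)$. Then $S_t=\sum_{i=1}^t\sum_{h\ge0}c_{t-i}(h)\,\Delta_iX_{i+h}$ satisfies
\[
\frac1T\sum_{t=1}^T\E\exp\left(\frac{|S_t|}{44\sqrt N}\right)\le4 .
\]
\end{lemma}

\begin{proof}
We use two bounds on the weights. First, $\sum_h\omega_n(h)\le(a_n+1)(a_n+2)/(2a_n^2)\le3$. Second, $\omega_n(h)\le\bar\omega_n(h):=4(h+1)/(a_n+h)^2$, which decreases in $n$ and satisfies $\sum_{n\ge0}\bar\omega_n(h)\le4+4N\le8N$.

Put $q_{t,i}=\sum_h\omega_{t-i}(h)(\Delta_iX_{i+h})^2$ and $Q_{t,i}=\sum_{j=i}^tq_{t,j}$. We claim that for all integers $r\ge0$ and $i,n\ge1$,
\begin{equation}\label{eq:moments}
\E_i\sum_{t=i}^{i+n-1}Q_{t,i}^r\le r!\,(80N)^r\,n .
\end{equation}
This is trivial for $r=0$. For $r\ge1$, telescoping gives $Q_{t,i}^r\le r\sum_{j=i}^tq_{t,j}Q_{t,j}^{r-1}$. Only lags $h<a_{n-1}\le n$ occur in these terms. So the left side of \eqref{eq:moments} is at most
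\[
r\,\E_i\sum_{j=i}^{i+n-1}\sum_{h=0}^{n-1}(\Delta_jX_{j+h})^2\;\E_j\sum_{t\ge j}\bar\omega_{t-j}(h)\,Q_{t,j}^{r-1}.
\]
A sequence decreasing to zero is a nonnegative combination of indicators of initial intervals. By induction, the inner expectation is therefore at most $8N(r-1)!\,(80N)^{r-1}$. The index $j+h$ takes fewer than $2n$ values. For each value $\tau$, orthogonality of martingale differences gives $\E_i\sum_{j\ge i}(\Delta_jX_\tau)^2\le4+1$. Multiplying these bounds proves \eqref{eq:moments}. Taking $i=1$ and $n=T$ and summing over $r$,
\begin{equation}\label{eq:expQ}
\frac1T\sum_{t=1}^T\E\exp\big(Q_{t,1}/(160N)\big)\le2 .
\end{equation}

Fix $t$. The terms $Y_i=\sum_hc_{t-i}(h)\Delta_iX_{i+h}$ are martingale differences with $|Y_i|\le6$, and $Y_i^2\le3q_{t,i}$ by Cauchy--Schwarz. Let $\gamma=1/(22\sqrt N)$. Since $\exp(x-x^2)\le1+x$ for $|x|\le1/2$, we have $\E\exp(\pm\gamma S_t-\gamma^2\sum_iY_i^2)\le1$. By Cauchy--Schwarz again,
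\[
\E\exp(\pm\gamma S_t/2)\le\big(\E\exp(3\gamma^2Q_{t,1})\big)^{1/2}\le\E\exp\big(Q_{t,1}/(160N)\big).
\]
Add the two signs and use \eqref{eq:expQ}.
\end{proof}

\begin{lemma}\label{lem:decomp}
Let $g$ be the fares of Lemma \ref{lem:fares}. For every $N\ge1$ there are random vectors $e^t$ such that, with $w^t=\sum_{\tau\le t}(g^\tau-e^\tau)$, all $u\ne v$ satisfy
\[
\frac1T\sum_{t=1}^T\E\exp\left(\frac{\sqrt N\,|e^t_v|}{88}\right)\le5,\qquad
\frac1T\sum_{t=1}^T\E\exp\left(\frac{|\partial_{uv}w^t|}{88\sqrt N}\right)\le5 .
\]
\end{lemma}

\begin{proof}
Set $g^t=\psi^t=0$ for $t>T$. For $h\ge-1$ let $p_n(h)=\min\{1,(h+1)^2/a_n^2\}$. For $h\ge0$ we have $p_0(h)=1$ and
\begin{equation}\label{eq:kernel}
0\le p_n(h)-p_n(h-1)\le2\omega_n(h),\qquad
0\le p_n(h)-p_{n+1}(h)\le\frac2N\omega_n(h).
\end{equation}
Indeed, both differences vanish if $h\ge a_n$, because $a_{n+1}\le a_n+1$. The first is always at most $(2h+1)/a_n^2$. For the second, the derivative of $a\mapsto\min\{1,(h+1)^2/a^2\}$ is at most $2(h+1)/a^2$ in absolute value.

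Define
\[
A^t=\sum_{i\le t}\sum_{h\ge0}\big(1-p_{t-i}(h)\big)\Delta_ig^{i+h},\qquad e^t=A^t-A^{t-1}.
\]
Then $e^1=0$ and $e^{t+1}=\sum_{i\le t}\sum_h(p_{t-i}(h)-p_{t-i+1}(h))\Delta_ig^{i+h}$. By \eqref{eq:kernel}, $Ne^{t+1}_v/2$ is a sum $S_t$ as in Lemma \ref{lem:scalar}, with $X_\tau=g^\tau_v$. This gives the first bound.

For the second bound, since $g$ is adapted,
\[
\sum_{\tau\le t}g^\tau+\E_t\psi^{t+1}=\E_t\sum_{\tau\ge1}g^\tau=\E\psi^1+\sum_{i\le t}\sum_{h\ge0}\Delta_ig^{i+h}.
\]
Subtract $A^t$, substitute $\Delta_ig^{i+h}=\Delta_i\psi^{i+h}-\Delta_i\psi^{i+h+1}$, and sum by parts in $h$:
\[
w^t=\E\psi^1-\E_t\psi^{t+1}+\sum_{i\le t}\sum_{h\ge0}\big(p_{t-i}(h)-p_{t-i}(h-1)\big)\Delta_i\psi^{i+h}.
\]
All slopes of $\psi$ lie in $[-1,1]$. By \eqref{eq:kernel}, $|\partial_{uv}w^t|\le2+2|S_t|$ for a sum $S_t$ as in Lemma \ref{lem:scalar}, with $X_\tau=\partial_{uv}\psi^\tau$. The bound follows since $4\exp(2/88)<5$.
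\end{proof}

\subsection{The Geometry of the Network}

\begin{definition}
A \emph{hub system} of size $H$ and stretch $\sigma$ is a family of random sets $H_v\subseteq V$, with $v\in H_v$ and $\E|H_v|\le H$ for all $v$, such that in every outcome all $u,v$ have a hub $z\in H_u\cap H_v$ with $\ell_{uz}+\ell_{zv}\le\sigma\ell_{uv}$.
\end{definition}

\begin{lemma}\label{lem:hubs}
There is a hub system of stretch at most $65$ whose size is $k$ for any metric, $4^m(1+\ln k)$ for doubling dimension $m$, and $O(\log^2k)$ for a planar network.
\end{lemma}

\begin{proof}
For an arbitrary metric take $H_v=V$.

\emph{Doubling metrics.} Order $V$ uniformly at random. For each integer $j$ fix a maximal set $N_j$ with pairwise distances above $2^j$. For every $j$ and every $c\in N_j$ with $\ell_{vc}\le2\cdot2^j$, put the first point of the closed ball $\Ball(c,6\cdot2^j)$ into $H_v$. Very small scales put $v$ itself into $H_v$. If $2^{j-1}<\ell_{uv}\le2^j$, a point $c\in N_j$ within $2^j$ of $u$ gives a common hub within $8\cdot2^j$ of both $u$ and $v$. So the stretch is at most $32$.

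A location $v$ uses at most $4^m$ balls at each scale. Its balls at scales $j<j'$ are nested, because
\[
\Ball(c,6\cdot2^j)\subseteq\Ball(v,4\cdot2^{j'})\subseteq\Ball(c',6\cdot2^{j'}).
\]
They therefore split into at most $4^m$ chains. For one chain, list $V$ so that each ball is a prefix of the list. The $i$th point of the list precedes all earlier ones in the random order with probability $1/i$. So the chain contributes at most $1+\ln k$ hubs in expectation.

\emph{Planar networks.} Every connected planar graph with positive lengths has at most three shortest paths whose removal leaves components with at most half the vertices \cite{LT,Tho}. Apply this recursively to the components, which we call pieces. Each location lies in $O(\log k)$ pieces. A separating path $P$ of a piece is isometric, in the metric of that piece, to a subset of the line. By the previous case it has a hub system of size $O(\log k)$ and stretch $32$. For each $v$ in the piece, let $v_P$ be a vertex of $P$ nearest to $v$ within the piece, and add the hubs of $v_P$ to $H_v$. The total size is $O(\log^2k)$.

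Fix a shortest path between $u$ and $v$, and consider the first piece in which it meets a separating path $P$. It lies wholly inside that piece. Within the piece, the distances from $u$ to $u_P$ and from $v$ to $v_P$ thus sum to at most $\ell_{uv}$, and the distance from $u_P$ to $v_P$ is at most $2\ell_{uv}$. A common hub of $u_P$ and $v_P$ gives stretch at most $1+2\cdot32$.
\end{proof}

From now on, $\Gamma$ is $1$ for a grid with equal caps, $\log\log k$ for a planar network, $m+\log\log k$ for doubling dimension $m$, and $\log k$ for an arbitrary metric.

\begin{lemma}\label{lem:geometry}
Let $w\in\mathbb R^V$ be random, with $\E\exp|\partial_{uv}w|\le5$ for all $u\ne v$, and let $0<\zeta<1$. There are a number $K=O(\Gamma+\log(1/\zeta))$, not depending on the law of $w$, and a random set $U$ on which $w$ is $K$-Lipschitz, such that $\E\,\mu(V\setminus U)\le\zeta$.
\end{lemma}

\begin{proof}
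For a grid with equal caps, apply Lemma \ref{lem:grid} with $\Phi=\exp$ and $K=\ln(40/\zeta)$. Otherwise draw a hub system of size $H$ from Lemma \ref{lem:hubs}, independently of $w$. Let $K_0=\ln(5H/\zeta)$, and let $U$ contain each $v$ for which $|\partial_{vz}w|\le K_0$ for all $z\in H_v\setminus\{v\}$. By the union bound, $\Pr[v\notin U]\le5H\exp(-K_0)=\zeta$. Passing through a common hub shows that $w$ is $65K_0$-Lipschitz on $U$.
\end{proof}

\subsection{Maximizing Social Welfare}

\begin{theorem}\label{thm:main}
Fix a network, caps with peak factor $C$, a horizon $T$ and $0<\epsilon\le1/2$. There exists a deterministic $(\epsilon,\beta)$-tracking online algorithm with
\[
\beta=O\left(\frac1\epsilon\,\log\frac C\epsilon\left(\log\frac C\epsilon+\Gamma\right)\right),
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
Set $\eta=\epsilon/6$, $\zeta=\epsilon/(36C)$, $\kappa=\ln(5/\zeta)$ and $\sqrt N=88\kappa/\eta$. Fix a finitely supported demand distribution, and take $g,e,w$ from Lemmas \ref{lem:fares} and \ref{lem:decomp}. Since $(x-1)_+\le\exp(\kappa(x-1))$, every $v$ satisfies
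\[
\frac1T\sum_t\E\left(|e^t_v|/\eta-1\right)_+\le5\exp(-\kappa)=\zeta .
\]
Apply Lemma \ref{lem:geometry} to $w^t/(88\sqrt N)$, with $t$ uniformly random. We obtain sets $U^t$ on which $w^t$ is $K$-Lipschitz, where $K=O(\sqrt N(\Gamma+\kappa))$ does not depend on the distribution, and $\sum_t\E\,\mu(V\setminus U^t)\le\zeta T$. In the notation of Lemma \ref{lem:path},
\[
3\eta T+9\,\E\sum_{t,v}b_vz^t_v\le3\eta T+18C\zeta T=\epsilon T .
\]
Let $\beta=2K$ and
\[
F(d)=\max_y\{\ds(y,d)-\beta(\emv(y)+D)\}-\epsilon T .
\]
For each $d$ take a maximizer $y$ and replace it by $\bar y$ from Lemma \ref{lem:cap}. Lemmas \ref{lem:fares} and \ref{lem:path} give
\[
\E\,\ds(y,d)-\On\le\E\sum_t\ip{g^t}{\bar y^t-\mu}\le K(\E\,\emv(y)+2D)+\epsilon T .
\]
Hence $\On\ge\E F(d)$ for every finitely supported distribution.

A deterministic online algorithm assigns a supply to each demand prefix. These algorithms form a product of simplices, which is convex and compact. For each $d$, welfare is a continuous concave function of finitely many coordinates. By the minimax theorem, for every finite set of demand sequences some algorithm has welfare at least $F(d)$ on all of them. These conditions define closed sets, so by compactness one algorithm satisfies them for all $d$.
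\end{proof}

\begin{corollary}\label{cor:ratio}
Fix also $0<\delta\le1/2$, and let $\lambda=\ln(C/\delta)$. There is a deterministic online algorithm whose output satisfies
\[
\sw(s,d)\ge\ds(y,d)-O\big(\sqrt{\delta\lambda(\lambda+\Gamma)}\big)\,T
\]
for every $y$ of drift at most $\delta$. On demand sequences that have an optimal supply sequence of drift at most $\delta$, its competitive ratio is at least $1-O\big(C\sqrt{\delta\lambda(\lambda+\Gamma)}\big)$.
\end{corollary}

\begin{proof}
Let $\epsilon=\sqrt{\delta\lambda(\lambda+\Gamma)}\ge\delta$. If $\epsilon>1/2$, use the constant supply $\mu$. Otherwise apply Theorem \ref{thm:main}. For the ratio, recall that the optimal welfare is at least $T/C$.
\end{proof}

\section{Impossibility Results}\label{sec:lower}

All bounds in this section also hold for randomized algorithms, with welfare taken in expectation.

\begin{theorem}\label{thm:eps}
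On two locations at distance $1$, with $C=2$, $\epsilon\le1/6$ and $T$ large, every $(\epsilon,\beta)$-tracking algorithm has $\beta=\Omega(1/\epsilon)$.
\end{theorem}

\begin{proof}
At each step put all demand at an independent uniform location. Moving supply gains at most what it costs in that step, so online welfare is at most $T/2+1$ in expectation. Cut time into blocks of length $n=\lfloor1/(32\epsilon^2)\rfloor$, and let $y$ spend each block at its more frequent location. A sum of $n$ random signs has expected absolute value at least $\sqrt{n/2}$. So in full blocks $y$ serves at least $1/2+1/\sqrt{8n}\ge1/2+2\epsilon$ per step in expectation, and $\emv(y)\le T/n$. Letting $T$ grow gives $\beta\ge(1-o(1))\epsilon n$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $0<\eta<1$. In each of the two cases below there are, for infinitely many $k$, a network on $k$ locations and random demand sequences of arbitrarily large length $T$ with the following properties. In every outcome, some supply sequence of drift at most $\delta$ serves at least $(1-\eta)T$. Every online algorithm has expected welfare at most $\eta T$.
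\begin{enumerate}
\item The network is planar, demand is unrestricted, and $\delta=O_\eta((\log k)^{-1/2})$.
\item The network is a general metric, the caps are equal with $C=O_\eta(1)$, and $\delta=O_\eta((\log k)^{-1/4})$.
\end{enumerate}
Consequently, an $(\epsilon,\beta)$-tracking algorithm has $\beta\ge(1-2\eta-\epsilon)/\delta$.
\end{theorem}

The rest of this section proves the theorem. Demand is a product of weak biases, one for each of $L$ time scales. No bias is worth following once it is revealed. A fleet that knows the biases in advance can prepare for many of them with a single movement.

\subsection{Random Demand over Labels}

Let $R=\lceil6/\eta\rceil$ and $B=R^4$. Take $L$ large and put $\theta=R/\sqrt L\le1/2$. We number time from $0$ to $T-1$, where $T$ is a large multiple of $B^L$. For $j=1,\dots,L$, cut time into level $j$ blocks of length $B^j$, and let $I_j(t)$ be the block containing $t$. Level $j$, and its block, are \emph{active} at $t$ unless $t$ lies in the first or last $B^{j-1}$ steps of the block. The number $r_t$ of inactive levels has time average $2L/B$.

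A \emph{label} is an element $x=(x_1,\dots,x_L)$ of $\Omega^L$, for a finite set $\Omega$. Each block $I$ has an independent random function $f_I:\Omega\to[-1,1]$ with two properties:
\begin{itemize}
\item In every outcome, $f_I$ has mean $0$ and mean square $1/2$ over $\Omega$.
\item The law of $f_I(a)$ is the same for all $a\in\Omega$.
\end{itemize}
Here $\E_t$ conditions on the functions of all blocks that have been active by time $t$. We identify distributions on labels with their densities relative to the uniform distribution. Define
\[
q^t(x)=\prod_{j\text{ active at }t}\big(1+\theta f_{I_j(t)}(x_j)\big),\qquad
Z^t(x)=\frac2{R\sqrt L}\sum_{j\text{ active at }t}f_{I_j(t)}(x_j),
\]
and let $g^t=\min\{1,\max\{0,Z^t\}\}$. Under the uniform distribution, $Z^t$ has mean $0$ and variance at most $2/R^2$. Under $q^t$ it has mean $1-r_t/L$ and variance at most $4/R^2$. Therefore
\begin{equation}\label{eq:separate}
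\E_{x\text{ uniform}}\,g^t(x)\le\frac{\sqrt2}R,\qquad
\E_{x\sim q^t}[1-g^t(x)]\le\frac{r_t}L+\frac2R .
\end{equation}

The offline fleet will have a label distribution of the form
\begin{equation}\label{eq:offline}
p^t(x)=\prod_{j=1}^L\big(1+\theta\sigma_j(t)f_{I_j(t)}(x_j)\big),
\end{equation}
where $\sigma_j(t)\in[0,1]$ equals $1$ at active levels. Its relative entropy with respect to $q^t$ is at most $r_t\theta^2/2$. By the inequalities of Pinsker and Jensen, the total variation distance between $p^t$ and $q^t$ has time average at most $R/\sqrt{2B}\le1/R$.

Let $\psi^t=\E_t\sum_{\tau\ge t}g^\tau$. For $\tau\ge t$, the part of $Z^\tau(x)$ that is unknown at time $t$ has a law that does not depend on $x$. The known part involves only blocks that are active at $t$, since the active times of a block form an interval. A level $j$ block lasts $B^j$ steps, so
\begin{equation}\label{eq:psilip}
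|\psi^t(x)-\psi^t(x')|\le\frac2{R\sqrt L}\sum_{j\text{ active at }t}B^j\,|f_{I_j(t)}(x_j)-f_{I_j(t)}(x'_j)| .
\end{equation}
No level is active at time $0$. Thus $\psi^0$ is a constant, and it is at most $\sqrt2\,T/R$ by \eqref{eq:separate}.

\begin{lemma}\label{lem:certificate}
Suppose that demands $d^t$, fares $G^t$ and $1$-Lipschitz functions $\Psi^t$ on a network are adapted and satisfy
\[
\ip{\one-G^t}{d^t}\le\frac{r_t}L+\frac3R,\quad
\Psi^t\ge G^t+\E_t\Psi^{t+1},\quad\Psi^T\ge0,\quad\Psi^0\le\psi^0+1 .
\]
Then every online algorithm has expected welfare at most $\eta T$.
\end{lemma}

\begin{proof}
Fix the random choices of the algorithm, so that its supply is adapted. Then
\[
\E\sum_t\ip{G^t}{s^t}\le\E\sum_t\ip{\Psi^t-\Psi^{t+1}}{s^t}\le\psi^0+1+\E\,\emv(s).
\]
By \eqref{eq:dual}, expected welfare is at most $(\sqrt2/R+2/B+3/R)T+1\le6T/R$.
\end{proof}

\subsection{Planar Networks with Unrestricted Demand}

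Let $\Omega=\{\pm1\}$ and $f_I(a)=\xi_Ia/\sqrt2$, where $\xi_I$ is a random sign. We use a recursive diamond graph, a type of network also used for the lower bounds of \cite{BCR}. Let $W_0$ be an edge of length $\ell_0=6B/(R\sqrt L)$, subdivided at its midpoint. Let $W_j$ consist of two parallel chains with common ends, signed $+1$ and $-1$, each made of $B$ copies of $W_{j-1}$ in series. The network $W_L$ is planar and has $\log k=\Theta_\eta(L)$.

A midpoint is specified by its position in $\{0,\dots,B^L-1\}$ and by the label $x$ listing the signs of the chains containing it. Call the midpoints at position $t\bmod B^L$ \emph{current} at time $t$. Demand is distributed over the current midpoints according to $q^t$.

Each offline taxicab advances one position per step. At the start of each level $j$ block $I$, it draws $x_j$ from the density $1+\theta f_I$. After every $B^L$ steps it returns to position $0$, at cost at most $\ell_0B^L$. The label distribution is \eqref{eq:offline} with all $\sigma_j=1$. So this fleet serves at least $(1-1/R)T$, and it drives at most $2\ell_0T$. For large $T$ its drift is $O_\eta(1/\sqrt L)$.

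For the online bound, let $G^t$ equal $g^t$ on current midpoints and $0$ elsewhere. Let $M_x$ be the set of all midpoints with label $x$, and put
\[
\Psi^t(v)=\min_x\{\psi^t(x)+\ell(v,M_x)\}.
\]
This function is $1$-Lipschitz, with $\Psi^T\ge0$ and $\Psi^0\le\psi^0+\ell_0/2$. Since $\E_t\psi^{t+1}\le\psi^t$, we have $\E_t\Psi^{t+1}\le\Psi^t$ everywhere.

Now let $v$ be current, with label $x'$, and let $x$ be any label. If $x$ and $x'$ agree at all active levels, then $\psi^t(x)=\psi^t(x')$. Otherwise let $j$ be the highest active level at which they differ. To reach $M_x$ from $v$ one must leave the level $j$ chain of $v$. Since $j$ is active, this means crossing a whole copy of $W_{j-1}$. By \eqref{eq:psilip},
\[
\psi^t(x')-\psi^t(x)\le\frac{4\sqrt2\,B^j}{R\sqrt L}\le\ell_0B^{j-1}\le\ell(v,M_x).
\]
Hence $\Psi^t(v)=\psi^t(x')=g^t(x')+\E_t\psi^{t+1}(x')\ge G^t_v+\E_t\Psi^{t+1}(v)$. Lemma \ref{lem:certificate} and \eqref{eq:separate} complete the first case of Theorem \ref{thm:lower}.

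\subsection{General Metrics with a Constant Peak Factor}

Let $n=\lfloor2L^2\ln(2B^2)\rfloor+1$. Give each block $I$ in $[0,B^L)$ a vector $a_I\in\{\pm1\}^n$ so that, for all $t,t'\in[0,B^L)$,
\begin{equation}\label{eq:code}
\sum_{j:\,I_j(t)\ne I_j(t')}|\ip{a_{I_j(t)}}{a_{I_j(t')}}|\le n .
\end{equation}
Random vectors work. For fixed $t,t'$, and fixed signs in place of the absolute values, the left side is a sum of at most $nL$ independent signs. It exceeds $n$ with probability at most $\exp(-n/(2L))$, and there are at most $(2B^2)^L$ choices. Fix such vectors and repeat them with period $B^L$.

Let $M=3nL^2B^L$ and $\Omega=\mathbb Z_M^n$. Put $f_I(x_j)=\cos(2\pi(\ip{a_I}{x_j}-\xi_I)/M)$, with $\xi_I$ uniform in $\mathbb Z_M$. The locations are the labels themselves, so $\ln k=nL\ln M=O_\eta(L^4)$. Writing $\|\cdot\|$ for the distance to $0$ in $\mathbb Z_M$, define for $x\ne x'$
\[
\ell_{xx'}=\frac1L+\frac{4\pi}{R\sqrt L}\;\max_{t'}\sum_{j\text{ active at }t'}\frac{B^j}M\,\big\|\ip{a_{I_j(t')}}{x_j-x'_j}\big\| .
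\]
This is a metric. By \eqref{eq:psilip}, every $\psi^t$ is $1$-Lipschitz for it.

Let $C=2R\exp(R^2/2)$, and let $d^t$ be proportional to $\min(q^t,C/2)$. The mean square of $q^t$ is at most $(1+\theta^2/2)^L\le\exp(R^2/2)$, so truncation removes mass at most $1/R$. Hence demand is at most $C/k$ at each location, and $d^t$ is within $1/R$ of $q^t$ in total variation. Lemma \ref{lem:certificate} applies with $G^t=g^t$ and $\Psi^t=\psi^t$, and bounds online welfare by $\eta T$.

For the offline fleet use \eqref{eq:offline}, where on a level $j$ block starting at $t_0$,
\[
\sigma_j(t)=\min\left\{1,\ \frac{t-t_0}{B^{j-1}},\ \frac{t_0+B^j-t}{B^{j-1}}\right\}.
\]
This fleet serves at least $(1-2/R)T$. We bound $\emv(p^t,p^{t+1})$ by coupling the levels independently. A level that is active at $t$ does not change.

Consider a level $j$ that is inactive at $t$, and let $I=I_j(t)$. Its density changes from $1+\theta\sigma f_I$ to $1+\theta\sigma'f_I$, with $|\sigma-\sigma'|=B^{1-j}$. This includes the step into a new block, where $\sigma'=0$. Regard $\ip{a_I}{x_j}$ as an element of $\{0,\dots,M-1\}$. Its two laws give every value mass at least $1/(2M)$, and their distribution functions differ by at most $\theta B^{1-j}$. The monotone coupling therefore changes it by an integer $i$ with $|i|\le2M\theta B^{1-j}+1$. We realize this change by adding to $x_j$ the integer vector
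\[
z_j=\lfloor i/n\rfloor\,a_I+(i\bmod n)\,\big((a_I)_1,0,\dots,0\big),
\]
which has $\ip{a_I}{z_j}=i$. Both laws of $x_j$ are uniform given $\ip{a_I}{x_j}$, so this is a valid coupling. For every $a\in\{\pm1\}^n$,
\[
\frac{B^j}M|\ip{a}{z_j}|\le2\theta B\,\frac{|\ip{a}{a_I}|}n+\frac{3nB^L}M .
\]

Fix $t'$, and reduce $t$ and $t'$ modulo $B^L$. Only levels that are inactive at $t$ and active at $t'$ contribute to the distance moved. If such a level has $I_j(t)=I_j(t')$, it corresponds to the highest base $B$ digit in which $t$ and $t'$ differ. There is thus at most one such level. With \eqref{eq:code}, the absolute inner products of all contributing levels sum to at most $2n$. Every taxicab therefore moves at most
\[
\frac1L+\frac{4\pi}{R\sqrt L}\left(4\theta B+\frac1L\right)=O_\eta\left(\frac1L\right).
\]
For large $T$ the drift is $O_\eta(1/L)=O_\eta((\log k)^{-1/4})$. This completes the proof of Theorem \ref{thm:lower}. \qed

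\section{Discussion}

Rapidly changing demand is not in itself an obstacle to online surge pricing. On a grid with equal caps and bounded peak factor, the platform can nearly match every sufficiently slow fleet, and how slow it must be does not depend on the size of the city. On planar networks and metrics of bounded doubling dimension, the dependence is at most doubly logarithmic.

Several questions remain. We do not know whether the term $\log\log k$ is necessary, or whether the bounds of Theorem \ref{thm:main} can be attained in polynomial time. For general metrics with a large constant peak factor, the worst overhead lies between $(\log k)^{1/4}$ and $\log k$. The planar networks of Theorem \ref{thm:lower} are far from Euclidean, so grids may admit an overhead independent of $k$ even without caps. Finally, as in \cite{FMS}, taxicabs here respond only to current prices, and surge payments need not be covered by passengers. It would be interesting to obtain tracking guarantees with forward looking drivers and a balanced budget.

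\end{document}
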